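# Learning Near-Pareto-Optimal Conventions Without Disclosing Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the agents in a repeated coordination game can learn an $\epsilon$-Pareto-optimal convention while their public actions keep their preferences differentially private. Let there be $N$ conventions and let $K=\lceil 1/\epsilon\rceil$. At a fixed privacy level, $N^{1-1/(2^K-1)}\log N$ agents are necessary and sufficient for success with high probability, up to factors polynomial in $K$. Our algorithm takes $O(KN)$ rounds, and the lower bound covers every learning dynamic, however long it runs. For small $\epsilon$, even a constant chance of success requires $N^{1-2^{-\Theta(K)}}$ agents. With two agents, no algorithm is substantially more private than having one of them announce its favorite convention.

## 1 Introduction

Agents who disagree about the best way to coordinate can still agree to avoid a convention that is worse for all of them. Wang and Sandholm [19] proposed this as a goal for multiagent learning. They observed that it is easily reached if an agent signals its favorite convention, but that agents may refuse to give such information away. They therefore asked: *can agents learn a Pareto-optimal convention without learning each other's preferences?*

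Their two-agent algorithm uses no explicit signals of preference. However, its actions depend on payoffs and are visible to everyone, and its analysis does not bound what an observer can infer. They also left games with $n$ agents to future work.

We answer the question for $n$ agents, measuring disclosure by the differential privacy loss $\lambda$ of the whole history of play. The answer depends on the size of the population. Let $\lambda\le1$, and let the failure probability satisfy $e^{-\sqrt N}\le\delta\le(2N)^{-5}$. Theorems 1 and 2 show that, up to factors polynomial in $K$, the number of agents required is

$$
N^{\,1-\frac1{2^K-1}}\cdot\frac{\ln(1/\delta)}{\lambda^2}.
$$

| Tolerance $\epsilon$ | $[1/2,1)$ | $[1/3,1/2)$ | $[1/4,1/3)$ | $1/\log_2\log_2N$ |
|---|---|---|---|---|
| Population | $N^{2/3}$ | $N^{6/7}$ | $N^{14/15}$ | $N$ |

Table 1: The population needed to learn an $\epsilon$-Pareto-optimal convention privately, omitting factors in $K$, $\lambda$ and $\ln(1/\delta)$.

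Theorem 3 shows that the exponent approaches 1 exponentially fast in $1/\epsilon$ even if the agents accept failure most of the time. Theorem 4 returns to two agents and shows that their optimal privacy loss is $\ln N\pm O(1)$.

## 2 Definitions and background

### 2.1 Coordination games

**Definition 1 [Coordination game]** *Each of $n$ agents has the action set $[N]=\{1,\dots,N\}$, where $N\ge2$. For each $a$, the joint action $(a,\dots,a)$ is a strict Nash equilibrium, called convention $a$. It pays agent $i$ an amount $u_i(a)\in[0,1]$.*

Unlike [19], we give the agents common names for the conventions. This avoids a search through $N^n$ joint actions, and it only strengthens our lower bounds. The payoffs are initially unknown. We take them to be noiseless, and extend the algorithm to noisy payoffs at the end of Section 3.

**Definition 2 [Near-Pareto-optimality]** *For $0<\epsilon<1$, convention $a$ is $\epsilon$-PO if no convention $b$ has $u_i(b)>u_i(a)+\epsilon$ for all $i$.*

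### 2.2 Private learning

Each agent sees the joint actions and its own payoffs. A *learning algorithm* lets each agent choose its actions as any function of these observations and its own random coins. Learning stops almost surely, at a time determined by the joint actions. Their sequence up to that time is the *transcript* $t$. It determines the *outcome* $o(t)\in[N]$, the convention played from then on. A dynamic that never commits is covered by stopping it at any chosen round.

**Definition 3 [Privacy]** *An algorithm is $\lambda$-private if changing the payoffs of any one agent changes the probability of each transcript by a factor of at most $e^\lambda$.*

This is differential privacy [6] in the fully interactive local model [5, 9].

### 2.3 Earlier work

Wang and Sandholm built on Young's adaptive play [20]. Later payoff-based dynamics select efficient outcomes with many agents [13, 16], without a privacy guarantee.

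A trusted mediator would make our problem easy. With $O(\ln(N/\delta)/(\lambda\epsilon))$ agents, the exponential mechanism [15] nearly maximizes the average payoff, and so finds an $\epsilon$-PO convention. Other Pareto criteria have been studied with a mediator in exchange [10], voting [11, 12] and multi-objective selection [7].

Without a mediator, Ullman [17] showed that nearly maximizing the average payoff noninteractively takes $\Theta(N\log N/(\lambda\epsilon)^2)$ agents. For every fixed $\epsilon$, we show that Pareto-optimality is cheaper by a power of $N$. Hillebrand et al. [8] study locally private computation of election winners when the margin of victory is large. We make no assumption on the preferences.

Our lower bounds use the product structure of transcripts, as do [2, 3, 5, 9], and Bessel's inequality, as does [1]. The high-dimensional bounds of [3, 5] concern independent coordinates and control distances between transcript distributions. We need to compare rare events and, in Section 5, to handle strongly correlated coordinates. Lemmas 2 and 3 serve these purposes.

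**Objective:** Find the number of agents for which some $\lambda$-private algorithm reaches an $\epsilon$-PO convention with probability at least $1-\delta$ in every game.

Throughout, we write

$$
K=\lceil1/\epsilon\rceil,\qquad M=N^{1/(2^K-1)},\qquad S=N/M,\qquad g_j=M^{-(2^j-1)}.
$$

These quantities satisfy

$$
g_0=1,\qquad g_{j+1}=g_j^2/M,\qquad g_{K-1}^2=1/S. \tag{1}
$$

## 3 An efficient private algorithm

The agents use their actions to conduct polls. Suppose each agent $i$ holds a subset $R_i$ of a public set $U$, with $|R_i|\le s$ and $s\ge1$. The *frequency* of $a\in U$ is the fraction of agents whose sets contain it. The following procedure is a discrete version of the randomizer of Duchi, Jordan and Wainwright [4], which builds on randomized response [18].

**Polling (with privacy loss $\lambda'\le1$)**

1. Each agent draws independent fair signs $\sigma_i(a)$, $a\in U$, and displays them by playing actions 1 and 2.
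2. Fix an odd integer $s'\in[s,s+2]$. Each agent takes the majority of its signs on $R_i$ together with $s'-|R_i|$ fresh fair signs.
3. It displays a sign $X_i$ that equals this majority with probability $(1+\theta)/2$, where $\theta=\tanh(\lambda'/2)$.

**Lemma 1** *A poll is $\lambda'$-private. For an absolute constant $C$, if $n\ge Cs\ln(2|U|/\delta')/(\alpha\lambda')^2$, it estimates all frequencies within $\alpha$ with probability at least $1-\delta'$.*

*Proof.* Only $X_i$ depends on $R_i$, and $(1+\theta)/(1-\theta)=e^{\lambda'}$. Let $\pi\ge1/\sqrt{2s'}$ be the probability that $s'-1$ fair signs sum to zero. Then $\mathbb E[X_i\sigma_i(a)]$ equals $\theta\pi$ if $a\in R_i$, and is zero otherwise. Apply Hoeffding's inequality to the estimates $\sum_iX_i\sigma_i(a)/(n\theta\pi)$, use $\theta\ge\lambda'/3$, and take a union bound. ∎

The algorithm rests on two observations. If agents value many conventions highly, random search finds one with a detectable group of supporters. If they value few conventions highly, a poll can examine all of those at once. Each agent therefore locates the payoff level at which it passes from the first case to the second.

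**Learning the payoffs**

1. Play each convention once. Agent $i$ assigns to $a$ the *level* $z_i(a)=\min\{\lfloor Ku_i(a)\rfloor,K-1\}$.
2. Agent $i$ forms the sets $A_i(j)=\{a:z_i(a)\ge j\}$. Its *class* $\tau_i$ is the largest $j\le K-1$ with $|A_i(j)|\ge g_jN$.

**Choosing a convention** (each poll uses $\lambda'=\lambda/(K+1)$)

1. Let $J=\lceil4\ln(2/\delta)\rceil$. For each class $\tau$, agent 1 displays $J$ lists, each consisting of $\lceil1/g_\tau\rceil$ independent uniform conventions.
2. Poll the lists. Agent $i$ supports the lists for class $\tau_i$ that meet $A_i(\tau_i)$. Select the list with the largest estimate, and let $\tau$ be its class. Agents of other classes use empty sets from now on.
3. Poll the conventions. Each agent of class $\tau$ supports the first member of $A_i(\tau)$ on the selected list, if there is one. Let $a$ have the largest estimate. Set $j=\tau$, $\beta=g_\tau/(16K)$ and $\alpha=\beta/(4K)$.
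4. If $j=K-1$, play $a$ forever. Otherwise poll the sets $A_i(j+1)$ of the agents of class $\tau$.
5. If some $b$ has estimate at least $\beta-2\alpha(j-\tau)-\alpha$, set $a\leftarrow b$ and $j\leftarrow j+1$, and return to Step 4. Otherwise play $a$ forever.

**Theorem 1** *Let $0<\lambda\le1$ and $e^{-\sqrt N}\le\delta\le1/2$. The algorithm is $\lambda$-private and takes $O(KN)$ rounds. For an absolute constant $C$, it reaches an $\epsilon$-PO convention with probability at least $1-\delta$ whenever*

$$
n\ge CK^6\,N^{1-1/(2^K-1)}\,\frac{\ln(KN/\delta)}{\lambda^2}.
$$

*Proof.* There are at most $K+1$ polls, and payoffs affect the transcript only through them. This proves privacy. Both $J$ and the list lengths are $O(\sqrt N)$, which gives the number of rounds.

We require accuracy $1/(8K)$ in Step 2, where the sets have size at most $J=O(S)$. We require accuracy $\alpha=g_\tau/(64K^2)$ afterwards. In Step 3 the sets have size at most $1\le g_\tau^2S$. In Step 4, maximality of $\tau_i$ bounds their size by $g_{\tau+1}N=g_\tau^2S$. In every poll, the set size divided by the squared accuracy is therefore $O(K^4S)$. By Lemma 1, all polls are accurate with probability at least $1-\delta/2$.

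Some class contains at least $n/K$ agents. Each of them supports a random list for that class with probability at least $1-1/e$. By Markov's inequality, at least half of them support it with probability at least $1-2/e>1/4$. Thus, with probability at least $1-\delta/2$, some list has frequency at least $1/(2K)$. Assume that this holds and that all polls are accurate.

The selected list has frequency at least $1/(4K)$. Its length is at most $2/g_\tau$, so some convention in Step 3 has frequency at least $2\beta$. The selected convention has frequency at least $2\beta-2\alpha\ge\beta$.

Let $f_j(a)$ be the fraction of all agents that have class $\tau$ and satisfy $z_i(a)\ge j$. Step 3 establishes, and Step 5 preserves, the invariant

$$
f_j(a)\ge\beta-2\alpha(j-\tau)>0.
$$

Suppose that at termination some $b$ improves on $a$ by more than $\epsilon\ge1/K$ for everyone. Then $z_i(b)\ge z_i(a)+1$ for all $i$. This is impossible if $j=K-1$, since some agent already gives $a$ the top level. If $j<K-1$, it implies $f_{j+1}(b)\ge f_j(a)$, so $b$ would have passed the test in Step 5. ∎

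For noisy payoffs in $[0,1]$ that are independent across rounds, play each convention $O(\eta^{-2}\ln(nN/\delta))$ times and use the sample averages. All averages are within $\eta/2$ of their means with probability at least $1-\delta$. The outcome is then $(\epsilon+\eta)$-PO with probability at least $1-2\delta$. Privacy is unaffected, because the polls are private for every value of the averages.

## 4 A matching lower bound

Our hard games are specified by vectors $z_i\in\{0,\dots,K-1\}^N$. Convention $a$ pays agent $i$ the amount $z_i(a)/(K-1)$, and miscoordination pays everyone $-1$. Say that $b$ *beats* $a$ if $z_i(b)>z_i(a)$ for all $i$. Since $1/(K-1)>\epsilon$, a beaten convention is not $\epsilon$-PO.

### 4.1 Comparing rare events

Fix a $\lambda$-private algorithm. The agents randomize independently, so

$$
\Pr[t\mid z_1,\dots,z_n]=\prod_i k_i(t,z_i), \tag{2}
$$

where $k_i(t,z_i)$ is the probability that agent $i$ plays its part of $t$ when the others play theirs. By privacy, a transcript that is impossible in one game is impossible in all. Discard these transcripts, and define

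$$
\varphi_{i,t}(z)=\frac{k_i(t,z)}{\min_{z'}k_i(t,z')}-1.
$$

Privacy gives $0\le\varphi_{i,t}\le\Lambda$, where $\Lambda=e^\lambda-1$. In Sections 4 and 5 we assume $0<\lambda\le1$, so that $\Lambda\le2\lambda$.

For a signed measure $\mu$ on level vectors, write

$$
k_i(t,\mu)=\int k_i(t,z)\,d\mu(z),\qquad P_\mu(t)=\prod_ik_i(t,\mu).
$$

When $\mu$ is a distribution, $P_\mu$ is the law of the transcript for agents drawn independently from $\mu$. For a signed measure $\Delta$ of total mass zero, define the seminorm

$$
\|\Delta\|_t^2=\sum_i\Big(\int\varphi_{i,t}\,d\Delta\Big)^2.
$$

If distributions $\mu,\mu'$ have total variation distance at most $g$, then

$$
\Big|\int\varphi_{i,t}\,d(\mu'-\mu)\Big|\le\Lambda g,\qquad \|\mu'-\mu\|_t^2\le n\Lambda^2g^2. \tag{3}
$$

**Lemma 2** *Let $\omega$ be random, and let distributions $\mu_\omega,\mu'_\omega$ always have total variation distance at most $g$. Let $P$ and $P'$ be the laws of $(\omega,t)$ when $t$ is drawn from $P_{\mu_\omega}$ and $P_{\mu'_\omega}$, respectively. Suppose $\|\mu'_\omega-\mu_\omega\|_t^2\le\zeta$ on an event $G$. Then, for $0<p\le1/(3g)$,*

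$$
P'(G)\ge\big(e^{-p\zeta}P(G)\big)^{1+1/p}.
$$

*Proof.* Fix $\omega$, and put $y_i=k_i(t,\mu')/k_i(t,\mu)-1$. We have $|y_i|\le|\int\varphi_{i,t}\,d(\mu'-\mu)|$. Hence $|py_i|\le2/3$ for every $t$, and $\sum_iy_i^2\le\zeta$ on $G$. Privacy also gives $y_i\ge e^{-1}-1>-2/3$.

Consider the signed measure $\mu''=\mu-p(\mu'-\mu)$. It has total mass one, so (2) and multilinearity give $\sum_tP_{\mu''}(t)=1$. Moreover,

$$
P_{\mu''}(t)=P_\mu(t)\prod_i(1-py_i)\ge0.
$$

Thus $P_{\mu''}$ is a probability distribution, even if $\mu''$ is not.

The inequality $\ln(1+y)\ge y-y^2$ holds for $y\ge-2/3$. Applying it to $y_i$ and to $-py_i$ gives

$$
P_{\mu'}(t)^{\frac p{p+1}}\,P_{\mu''}(t)^{\frac1{p+1}}\ge P_\mu(t)\exp\Big(-p\sum_iy_i^2\Big).
$$

Sum over $G$ and average over $\omega$. By Hölder's inequality, the left side is at most $P'(G)^{p/(p+1)}$. The right side is at least $e^{-p\zeta}P(G)$. ∎

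### 4.2 Hiding a better convention

Let $\mu$ assign levels to the conventions independently. Level $j\ge1$ has probability $q_j=g_j/K$, and level 0 has the remaining probability. For distinct conventions $a,b$, modify a sample $z$ from $\mu$ in two steps.

1. If $z(a)=K-1$, reset $z(a)$ to 0. Call the resulting distribution $\mu_a$.
2. Overwrite $z(b)$ with $z(a)+1$. Call the resulting distribution $\mu_{ab}$.

When the agents are drawn from $\mu_{ab}$, convention $b$ always beats $a$. The identities in (1) make both modifications hard to detect.

**Theorem 2** *Let $0<\lambda\le1$ and $\delta\le(2N)^{-5}$. If a $\lambda$-private algorithm reaches an $\epsilon$-PO convention with probability at least $1-\delta$ in every game, then*

$$
n\ge\frac1{700K}\,N^{1-1/(2^K-1)}\,\frac{\ln(1/\delta)}{\lambda^2}.
$$

*Proof.* Fix $t$ and $a$. By (1) and (3), $\|\mu_a-\mu\|_t^2\le n\Lambda^2/S$.

For the second modification, fix $\varphi=\varphi_{i,t}$ and let $q'_j=\mu_a(z(a)=j)$. The coordinates are independent under $\mu_a$. Taking expectations under this distribution gives

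$$
\int\varphi\,d(\mu_{ab}-\mu_a)=\sum_{j=0}^{K-2}q'_j\,d_j(b),
$$

where

$$
d_j(b)=\mathbb E\Big[\varphi(z)\Big(\frac{\mathbf 1[z(b)=j+1]}{q_{j+1}}-1\Big)\,\Big|\,z(a)=j\Big].
$$

As $b$ varies, the factors multiplying $\varphi$ are orthogonal and have squared norms at most $1/q_{j+1}$. Bessel's inequality gives $\sum_{b\ne a}d_j(b)^2\le\Lambda^2/q_{j+1}$. By (1),

$$
\sum_{j=0}^{K-2}\frac{q'_j}{\sqrt{q_{j+1}}}\le\sqrt{KM}+(K-2)\sqrt{M/K}\le2\sqrt{KM}.
$$

Applying the triangle inequality and summing over agents, we obtain

$$
\sum_{b\ne a}\|\mu_{ab}-\mu_a\|_t^2\le4KMn\Lambda^2.
$$

At least half of these $N-1$ terms are at most $16Kn\Lambda^2/S$. For the corresponding conventions $b$,

$$
\|\mu_{ab}-\mu\|_t^2\le25Kn\Lambda^2/S\le\zeta,\qquad\text{where }\zeta=100Kn\lambda^2/S. \tag{4}
$$

Let $\omega=(a,b)$ be a uniform pair of distinct conventions. Let $G$ be the event that $o(t)=a$ and (4) holds. When the agents are drawn from $\mu$, the transcript is independent of $\omega$, so $P(G)\ge1/(2N)$. When they are drawn from $\mu_{ab}$, the algorithm fails on $G$. Lemma 2, with $g=1$ and $p=1/3$, gives

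$$
\delta\ge\big(e^{-\zeta/3}/(2N)\big)^4.
$$

Since $4\ln(2N)\le\frac45\ln(1/\delta)$, it follows that $\zeta\ge\frac3{20}\ln(1/\delta)$. This implies the stated bound. ∎

## 5 A lower bound for constant success probability

The preceding games hide one better convention, so they force only rare failures. To force failure almost always, we need nearly every convention to be beaten. This takes many better conventions, and an algorithm may find some of them. We address this with decoys, which resemble the better conventions, outnumber them, and are themselves beaten.

In this section $K$ is fixed and sufficiently large, and $N\to\infty$. Implicit constants may depend on $K$. Put

$$
T=\lfloor(K-2)/44\rfloor,\qquad L=22T+1,\qquad \gamma=\tfrac34(20/21)^{T-1}\le\tfrac1{40},
$$

and assume $n\lambda^2\le N^{1-20\gamma}$.

### 5.1 The games

Take a tree of depth $T$ with $m_d$ nodes at depth $d$. Each node at depth $d<T$ has $B_d$ children, where

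$$
B_0=\lceil N^\gamma\rceil,\qquad B_d=\lceil m_d^{1/20}\rceil\quad(d\ge1).
$$

Then $m_T=\Theta(N^{3/4})$, and each $B_d$ lies between $N^{\Omega(1)}$ and $O(N^{3/80})$.

Each agent independently draws a uniform leaf. Each convention has one of the following labels, with a *grade* $r\in\{0,\dots,22T\}$.

- A *blank* $r$ has level $r$ for everyone.
- A *leader* $(r,v)$ has level $L+r$ for agents under node $v$, and level $r$ for the others.
- A *mask* $(r,w)$ has level $L+r$ or $r$ for agents under node $w$, according to independent fair coins. It has level $r$ for the others.

All levels are at most $44T+1\le K-1$. A *configuration* is a multiset of $N$ labels. We assign its labels to the conventions by a uniformly random arrangement $\ell$. Given $\ell$, the agents are independent with a common law $\mu_\ell$.

The root uses grade 0 and the leaves use grade $22T$. A node at depth $0<d<T$ uses grades $22d,\dots,22d+21$. The initial configuration contains:

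1. One leader $(22d,v)$ for each node $v$, where $d$ is its depth.
2. For each nonleaf node $v$ at depth $d$, each grade $r$ that it uses, and each child $w$, a total of $\lfloor N/(4Km_{d+1})\rfloor$ masks $(r,w)$.
3. Blanks in the remaining places, divided as evenly as possible among the grades.

There are at most $N/4$ masks and $o(N)$ leaders, so each grade has $\Omega(N)$ blanks.

An *insertion* at $(r,v)$, where $v$ has $B$ children, changes the configuration in two steps. First, for each child $w$, it turns $B^5$ masks $(r,w)$ into blanks $r$. Second, it turns some number $D\le B^2$ of the blanks $r$ into leaders $(r,v)$.

Each node $v$ at depth $0<d<T$ independently draws a *height* $h_v\in\{0,\dots,21\}$, with $\Pr[h_v=j]$ proportional to $B_d^{-j}$. The initial configuration corresponds to all heights being zero. Raising $h_v$ from $j$ to $j+1$ consists of two insertions. One adds $B_d^2-1$ leaders $(22d+j,v)$, and the other adds a single leader $(22d+j+1,v)$. The effects of insertions on the counts are additive, so the heights determine the configuration.

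We will make at most two insertions at any $(r,v)$. They remove $O(N^{3/16})$ masks of each affected label, out of $\Omega(N^{1/4})$. Thus at least $N/(8Km_{d+1})$ always remain. An insertion never decreases the number of blanks.

Each node has a unique leader of highest grade, its *top leader*. The root's leader beats all blanks. A mask $(r,w)$ is beaten by any leader of $w$, whose grade exceeds $r$. A leader that is not top is beaten by the top leader of its node. Hence **only top leaders can be $\epsilon$-PO**.

### 5.2 Insertions are hard to notice

Mark one leader in a configuration. The mark has no effect on payoffs. Let $x$ be the probability that the marked convention is the outcome, and let $x'$ be that probability after an insertion at $(r,v)$.

**Lemma 3** *Suppose $x\ge N^{-3}$. If $v$ is the root, then $x'=\Omega(x^{16})$. Otherwise $x'=\Omega(x)$.*

*Proof.* Let $d$ be the depth of $v$ and write $B=B_d$. All blanks in this proof have grade $r$. For a child $w$ of $v$, define

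$$
\Delta_{a,w}(\ell)=\mu_{\ell[a\to\text{mask }(r,w)]}-\mu_{\ell[a\to\text{blank}]},
$$

where the brackets indicate relabeling $a$. This does not depend on the label of $a$ in $\ell$. Conditioning on the agent's leaf shows that

$$
\mu_{\ell[a\to\text{leader }(r,v)]}-\mu_{\ell[a\to\text{blank}]}=2\sum_w\Delta_{a,w}(\ell). \tag{5}
$$

Suppose $a$ is a mask $(r,w)$ in $\ell$, and let $\xi_a=\pm1$ be its coin, with $+1$ for the high level. Then

$$
\int\varphi_{i,t}\,d\Delta_{a,w}(\ell)=\frac1{m_{d+1}}\,\mathbb E_{\mu_\ell}[\varphi_{i,t}\,\xi_a\mid\text{the leaf is under }w].
$$

The coins are orthonormal. By Bessel's inequality, the sum of $\|\Delta_{a,w}(\ell)\|_t^2$ over these masks is at most $n\Lambda^2/m_{d+1}^2$. Therefore, for *every* transcript and every arrangement considered here, a uniformly chosen mask $a$ with label $(r,w)$ satisfies

$$
\mathbb E_a\|\Delta_{a,w}(\ell)\|_t^2\le\rho,\qquad\text{where }\rho=\frac{8Kn\Lambda^2}{Nm_{d+1}}=O(B^{-21}). \tag{6}
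$$

For $d\ge1$, the last bound uses $n\Lambda^2\le4N$ and $m_{d+1}=\Omega(B^{21})$. For $d=0$, it uses $n\Lambda^2\le4N^{1-20\gamma}$ and $m_1=B$.

Set $p=1/3$ at the root and $p=\ln N$ elsewhere. Our changes affect only agents under $v$, so Lemma 2 applies with $g=1/m_d$.

*Step 1: removing masks.* Draw $\ell$ and then $t\sim P_{\mu_\ell}$. For each child $w$, independently of $t$, choose a uniform ordered set $F_w$ of $B^5$ masks $(r,w)$. Turn these into blanks, obtaining $\ell^-$. For any blank $a$ of $\ell^-$, define

$$
V_w(a)=\sum_{k=0}^{D-1}\mathbb E\,\|\Delta_{a,w}(\ell^-_k)\|_t^2.
$$

Here $\ell^-_k$ is obtained from $\ell^-$ by turning $k$ uniformly chosen blanks other than $a$ into leaders $(r,v)$, and the expectation is over that choice alone. Thus $V_w$ is determined by $(\ell^-,t)$.

Fix $(\ell,t)$. Consider the element $a$ in a given position of $F_w$, and condition on all the other removed masks. This determines the arrangement $\ell^+=\ell^-[a\to\text{mask }(r,w)]$, and $a$ is uniform among its masks $(r,w)$. The blanks of $\ell^+$ are exactly the blanks of $\ell^-$ other than $a$. Applying (6) after turning $k$ of them into leaders, and summing over $k$, gives $\mathbb EV_w(a)\le B^2\rho$.

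Removing the $B^6$ masks one at a time, (6) and the triangle inequality also give $\mathbb E\|\mu_{\ell^-}-\mu_\ell\|_t^2\le B^{12}\rho$. By Markov's inequality and a union bound, with probability $1-O(B^{20}\rho)\ge1/2$,

$$
\|\mu_{\ell^-}-\mu_\ell\|_t\le1/B,\qquad V_w(a)\le B^{-12}\ \text{ for all }w\text{ and all }a\in F_w. \tag{7}
$$

Let $G_1$ be the event that (7) holds and the outcome is marked. Since the preceding bound holds for every $(\ell,t)$, this event has probability at least $x/2$. Let $P^-$ describe the same experiment with $t$ drawn from $P_{\mu_{\ell^-}}$ instead. Lemma 2 gives

$$
P^-(G_1)\ge(x/(2e))^{1+1/p}.
$$

*Step 2: passing to typical blanks.* Under $P^-$, conditional on $(\ell^-,t)$, each $F_w$ is a uniform ordered set of $B^5$ blanks of $\ell^-$. This holds because $\ell$ was uniform and $t$ now depends only on $\ell^-$.

Call $(\ell^-,t)$ *regular* if, for each $w$, at most a $B^{-4}$ fraction of the blanks have $V_w(a)>B^{-12}$. Given an irregular pair, (7) has probability at most $(1-B^{-4})^{B^5}\le e^{-B}$. This is smaller than every inverse power of $N$. Since $x\ge N^{-3}$, the event $G_2$ that the pair is regular and the outcome is marked satisfies

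$$
P^-(G_2)\ge P^-(G_1)-e^{-B}\ge\tfrac12(x/(2e))^{1+1/p}.
$$

*Step 3: adding leaders.* Choose distinct uniform blanks $b_1,\dots,b_D$ of $\ell^-$. Let $\ell_k$ result from turning the first $k$ of them into leaders $(r,v)$. Then $\ell_D$ is a uniform arrangement of the new configuration.

Fix a regular pair $(\ell^-,t)$. Given $b_{k+1}$, its predecessors are uniform among the other blanks. Regularity and Markov's inequality therefore give, for each $k<D$ and each $w$,

$$
\Pr\big[\|\Delta_{b_{k+1},w}(\ell_k)\|_t>B^{-4}\big]\le B^{-4}+B^{-12}/B^{-8}=2B^{-4}.
$$

There are at most $B^3$ pairs $(k,w)$, so with probability at least $1/2$ none of these events occurs. In that case (5) gives $\|\mu_{\ell_D}-\mu_{\ell^-}\|_t\le2/B$. A second application of Lemma 2 yields

$$
x'\ge\big(P^-(G_2)/(2e)\big)^{1+1/p}=\Omega\big(x^{(1+1/p)^2}\big).
$$

For $p=1/3$ the exponent is 16. For $p=\ln N$ and $x\ge N^{-3}$, the right side is $\Omega(x)$. ∎

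**Theorem 3** *There are absolute constants $c>0$ and $K_0$ with the following property. Fix $\epsilon$ with $K\ge K_0$. Suppose $0<\lambda\le1$ and*

$$
n\le N^{1-2^{-cK}}/\lambda^2.
$$

*In the random game above, every $\lambda$-private algorithm reaches an $\epsilon$-PO convention with probability $o(1)$ as $N\to\infty$.*

*Proof.* Choose $c$ and $K_0$ so that $20\gamma\le2^{-cK}\le1/2$ for all $K\ge K_0$. We bound the probability that the outcome is a top leader.

*The root.* Fix all heights and mark the root's leader. Insert $B_0^2-1$ further copies of it. By symmetry among the copies, $x'\le B_0^{-2}$. Lemma 3 gives $x\le N^{-3}+O(B_0^{-1/8})=o(1)$.

*The leaves.* Fix all heights and mark the leader of one leaf. Turn it into a blank of the same grade, keeping the mark. By symmetry among those blanks, it is now the outcome with probability $O(1/N)$. The change in $\mu_\ell$ has total variation at most $1/m_T$, so by (3) its squared seminorm is $O(N^{-1/2})$. Lemma 2 with $p=7$ gives $x=O(N^{-7/8})$. The sum over the $O(N^{3/4})$ leaves is $o(1)$.

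*The other nodes.* At depth $d$, some node has height 21 with probability at most $m_dB_d^{-21}\le1/B_d=o(1)$.

Now consider a node $v$ at depth $d$ with height $j<21$, and fix all other heights. Mark its top leader and raise its height to $j+1$. The marked leader becomes one of $B_d^2$ identical leaders. If $x\ge N^{-2}$, two applications of Lemma 3 show that it is still the outcome with probability $\Omega(x)$. By symmetry, the same holds for each of the other copies.

Average over the other heights, and use $\Pr[h_v=j]=B_d\Pr[h_v=j+1]$. This gives

$$
\begin{aligned}
&\Pr[h_v=j\text{ and the outcome is the top leader of }v]\\
&\qquad\le N^{-2}+O(1/B_d)\,\Pr[h_v=j+1\text{ and the outcome is a leader of }v].
\end{aligned}
$$

The events on the right are disjoint as $(v,j)$ varies, and there are $O(N^{3/4})$ such pairs. Summing gives $o(1)$. ∎

Together with Theorem 1, this shows that the required population is $N^{1-2^{-\Theta(1/\epsilon)}}/\lambda^2$ for every fixed $\delta\in(0,1)$ and every sufficiently small fixed $\epsilon$.

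## 6 The two-agent setting

Suppose agent 1 announces its favorite convention with probability $1-\delta$, and announces a uniform convention otherwise. Both agents then play the announced convention. This succeeds with probability at least $1-\delta$ and has privacy loss at most $\ln(N/\delta)$. It is essentially the solution that [19] set out to avoid. The following games show that no algorithm does substantially better.

Let $\epsilon<1/3$, so that levels $0,\dots,3$ are available. Split the conventions into two halves, of sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$.

1. Each agent $i$ independently draws a uniform convention $a_i$ from the first half. It gives level 3 to $a_i$ and level 1 to the rest of that half.
2. Each convention $b$ in the second half independently receives a uniform owner and a fair bit $c_b$. The owner gives it level $2c_b$, and the other agent gives it level 0.
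3. A uniform convention $b^*$ in the second half has its levels overwritten with $(2,2)$.

Only $a_1$, $a_2$ and $b^*$ can be $\epsilon$-PO. Indeed, $b^*$ beats the rest of the first half, and each other convention is beaten by its owner's favorite. Finding the compromise $b^*$ is a set intersection problem. We bound the chance of finding it by the argument of Bar-Yossef et al. [2], using the connection between privacy and information in [14].

**Theorem 4** *Let $n=2$, $\epsilon<1/3$ and $\lambda\ge0$. Suppose a $\lambda$-private algorithm reaches an $\epsilon$-PO convention with probability at least $1-\delta$ in every game. In the random game above, its outcome is the unique favorite of one of the agents with probability at least $1-\delta-O(\sqrt{(1+\lambda)/N})$. If $\delta\le1/2$ and $N$ is sufficiently large, then $\lambda\ge\ln(N/10)$.*

*Proof.* First omit Step 3, and let $W$ consist of $a_1$, $a_2$ and the owners. The transcript probabilities in any two games differ by a factor of at most $e^{2\lambda}$. Since the bits are independent given $W$,

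$$
\sum_bI(c_b;t\mid W)\le I((c_b)_b;t\mid W)\le2\lambda.
$$

Fix $b$, and condition on all of $W$ except the owner of $b$. Under this conditioning, let $I_b$ be the information between $c_b$ and $t$ given that owner. Let $Q_{rs}$ be the law of the transcript when $b$ has levels $(r,s)$.

The two agents' remaining bits are independent, so (2) gives $Q_{00}(t)Q_{22}(t)=Q_{20}(t)Q_{02}(t)$. For the Hellinger distance $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$, it follows that $H(Q_{00},Q_{22})=H(Q_{20},Q_{02})$. Since relative entropy is at least $H^2$, we also have

$$
H(Q_{00},Q_{20})^2+H(Q_{00},Q_{02})^2\le8I_b.
$$

All four laws are therefore within $O(\sqrt{I_b})$ of one another in Hellinger distance, and hence in total variation. Overwriting $b$ thus raises its probability of being the outcome by $O(\sqrt{I_b})$. Averaging over the conditioning and over $b$, Jensen's inequality gives

$$
\Pr[o(t)=b^*]\le1/\lfloor N/2\rfloor+O(\sqrt{\lambda/N}).
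$$

This proves the first claim.

Next, lower agent $i$'s level at $a_i$ to 1. The transcript becomes independent of $a_i$, so the outcome is $a_i$ with probability at most $2/N$. By privacy, the original probability was at most $2e^\lambda/N$. Consequently,

$$
1-\delta\le4e^\lambda/N+O\big(\sqrt{(1+\lambda)/N}\big).
$$

For $\delta\le1/2$ and large $N$, this rules out $e^\lambda<N/10$. ∎

## 7 Conclusions and future research

Agents can learn a near-Pareto-optimal convention while concealing their preferences, provided that there are enough of them. For success with high probability, the required population grows as $N^{1-1/(2^{\lceil1/\epsilon\rceil}-1)}$, up to logarithmic factors and factors polynomial in $1/\epsilon$. Longer play cannot make up for a smaller population. Two agents must, in the worst case, disclose essentially as much as they would by naming a favorite.

For constant failure probability we have determined the form of the exponent, $1-2^{-\Theta(1/\epsilon)}$, but its exact value remains open. So does the optimal privacy loss for populations between two and the threshold. Finally, our algorithm is a protocol that the agents agree to follow. It would be interesting to know whether dynamics based on noisy best responses can attain the same threshold.
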